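\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Conductance distributions in chaotic cavities:\\ a proof by point masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the determinant and Pfaffian formulas of Kumar and Pandey for the Laplace transform of the conductance distribution in a chaotic cavity with ideal leads. The starting point is the known joint density of the $N=\min(N_1,N_2)$ transmission eigenvalues. Each formula is homogeneous of degree $N$ in a weight, so it need only be checked when the weight consists of $N$ point masses. Its matrix is then a product of three square matrices. This one argument covers the orthogonal, unitary and symplectic ensembles and the orthogonal-unitary crossover for all $N$, and the symplectic-unitary crossover, in which $N$ is even and the crossover parameter is positive. We also correct an overall sign in the orthogonal and crossover formulas.
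\end{abstract}

\section{Introduction}

The conductance of a chaotic mesoscopic cavity fluctuates from sample to sample. Random matrix theory describes these fluctuations through the joint probability density (JPD) of the transmission eigenvalues, whose sum is the conductance \cite{Bnkr}. Depending on its symmetries, the cavity is modelled by the orthogonal ensemble (OE), the unitary ensemble (UE) or the symplectic ensemble (SE), with Dyson index $\beta=1,2,4$ respectively. A weak magnetic field leads to the OE-UE and SE-UE crossover ensembles \cite{SKP}.

When the channel numbers $N_1,N_2$ of the leads are small, the distribution is far from Gaussian and exact results are needed. Khoruzhenko, Savin and Sommers obtained it as a Fourier series with Pfaffian coefficients \cite{KSS}. Kumar and Pandey expressed its Laplace transform as a determinant or a Pfaffian for the three invariant ensembles and both crossovers \cite{KP}. This is the theorem we prove here. Recursive methods of computation came later \cite{FK}, and a recent review is \cite{FS}.

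The proof in \cite{KP} uses the methods of \cite{RM}, in particular integration over alternate variables. The shortest earlier route known to us goes through four integration formulas. Andr\'eief's formula \cite{And,For} gives the UE. De Bruijn's formulas \cite{dB} for an antisymmetric kernel, one for even and one for odd order, give the OE and the crossovers. His formula for a determinant with paired columns gives the SE. These formulas are usually proved by expanding in signed permutations and regrouping, either directly or within an exterior or shuffle algebra \cite{LT,Sin}. Rains \cite{Rns} obtains the even-order kernel formula by integrating out one variable at a time, and derives the unitary and symplectic cases by doubling the space of integration.

Our aim is to show that all four integration formulas can be replaced by one comparison of coefficients, which involves no signs and does not depend on the ensemble or on the parity of $N$. It reduces the theorem to a weight made of $N$ point masses, where one only has to take the determinant or Pfaffian of a product of square matrices. The special evaluations that remain are the Vandermonde determinant, its confluent form and the Pfaffian of the sign matrix, which the route through de Bruijn's formulas needs as well. For the UE alone Andr\'eief's proof is equally short. The saving lies in the Pfaffian cases, which now require no integration argument of their own.

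The comparison of coefficients is the classical polarization of a homogeneous polynomial, and its discrete version is a folklore proof of the Cauchy--Binet formula. Point masses with variable weights are also a standard means of extracting correlation functions once the integration formulas are known; see \cite{TW} and section 3 of \cite{Sin}. It is known too that de Bruijn's formula specializes to the minor summation formula \cite{For}, whose square case is the product rule for Pfaffians \cite{IW}, and that rule is the first step of the induction in \cite{Rns}. Our contribution is to pass from the square case directly to the integrals by polarization. We have not found this derivation in the literature.

Section 2 states and proves the formulas for the invariant ensembles. In section 3 we invert three examples as a check. Section 4 treats the crossovers, and section 5 contains concluding remarks. The two elementary properties of Pfaffians that we use are proved in appendix A.

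\section{Laplace Transform for the Invariant Ensembles}

Let $N=\min(N_1,N_2)\ge1$ and $\alpha=\beta(|N_1-N_2|+1)/2-1$. For ideal leads the transmission eigenvalues $0<T_j<1$ have the JPD \cite{Bnkr}
\begin{equation}
P^{(\beta)}(T)=C_N^{(\beta)}\,|\Delta_N(T)|^\beta\prod_{j=1}^N T_j^\alpha,
\qquad \Delta_N(T)=\prod_{j<k}(T_k-T_j),
\end{equation}
where $C_N^{(\beta)}$ is the normalization. The density $F^{(\beta)}(g)$ of the conductance $g=T_1+\dots+T_N$ therefore has the Laplace transform
\begin{equation}\label{LT}
\widetilde F^{(\beta)}(s)=C_N^{(\beta)}\int|\Delta_N(T)|^\beta\,d\mu(T_1)\cdots d\mu(T_N),
\qquad d\mu(x)=x^\alpha e^{-sx}\,dx.
\end{equation}
All integration variables run over $(0,1)$. We define
\begin{align}
\Psi^{(1)}_{j,k}&=\iint\sgn(y-x)\,x^jy^k\,d\mu(x)\,d\mu(y),
&\Phi^{(1)}_j&=\int x^j\,d\mu(x),\label{Psi1}\\
\Psi^{(2)}_{j,k}&=\int x^{j+k}\,d\mu(x),
&\Psi^{(4)}_{j,k}&=\int(k-j)\,x^{j+k-1}\,d\mu(x).\label{Psi24}
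\end{align}
The indices run over $0,\dots,N-1$ for $\beta=1,2$ and over $0,\dots,2N-1$ for $\beta=4$. Given an antisymmetric $N\times N$ matrix $\Psi$ and a column $\Phi$, we write
\begin{equation}\label{border}
\widehat\Psi=\Psi\quad(N\text{ even}),\qquad
\widehat\Psi=\begin{bmatrix}\Psi&\Phi\\-\Phi^{\mathsf T}&0\end{bmatrix}\quad(N\text{ odd}).
\end{equation}

\begin{theorem}[Kumar and Pandey]\label{thm1}
For all $N_1,N_2\geq 1$ and all complex $s$,
\begin{align}
\widetilde F^{(1)}(s)&=N!\,C_N^{(1)}\Pf\widehat\Psi^{(1)},\label{F1}\\
\widetilde F^{(2)}(s)&=N!\,C_N^{(2)}\det\Psi^{(2)},\label{F2}\\
\widetilde F^{(4)}(s)&=N!\,C_N^{(4)}\Pf\Psi^{(4)}.\label{F4}
\end{align}
\end{theorem}

In \cite{KP} the kernel in (\ref{Psi1}) is printed as $\sgn(x-y)$. That multiplies the Pfaffian by $(-1)^{\lfloor N/2\rfloor}$ and would give $\widetilde F^{(1)}(0)=-1$ for $N=2$, so we have reversed it.

For the proof we let the measure $\mu$ vary.

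\begin{lemma}
Let $K$ and $p$ be measurable functions on $(0,1)^N$, with $p$ symmetric, and put
\begin{equation}\label{form}
R(\mu)=\int K(x_1,\dots,x_N)\,d\mu(x_1)\cdots d\mu(x_N).
\end{equation}
Suppose that for all $0<t_1<\dots<t_N<1$ and all real $c_1,\dots,c_N$,
\begin{equation}\label{test}
R(c_1\delta_{t_1}+\dots+c_N\delta_{t_N})=c_1\cdots c_N\,p(t).
\end{equation}
Then $\int p(T)\,d\mu(T_1)\cdots d\mu(T_N)=N!\,R(\mu)$ for every complex weight $d\mu=w(x)\,dx$ for which (\ref{form}) converges absolutely.
\end{lemma}

\begin{proof}
Comparing the coefficients of $c_1\cdots c_N$ in (\ref{test}) shows that $p(t)$ is the sum of $K$ over the $N!$ orderings of $t_1,\dots,t_N$. By symmetry this holds whenever the $t_l$ are distinct, hence almost everywhere. On integration each ordering contributes $R(\mu)$.
\end{proof}

We also use two standard facts, proved in appendix A. For square matrices of the same even order, with $A$ antisymmetric,
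\begin{equation}\label{product}
\Pf(B^{\mathsf T}AB)=\det B\,\Pf A,
\end{equation}
and in every even order the matrix $S_{l,m}=\sgn(m-l)$ satisfies
\begin{equation}\label{sign}
\Pf S=1.
\end{equation}

\begin{proof}[Proof of theorem \ref{thm1}]
Let $R(\mu)$ be the Pfaffian or determinant in (\ref{F1}), (\ref{F2}) or (\ref{F4}). Each of its terms is a product of entries containing $N$ integrations in all. Hence $R$ has the form (\ref{form}), with a bounded $K$ that we never need to write down. Since $\alpha>-1$, the weight in (\ref{LT}) is integrable. It remains to check (\ref{test}) with $p=|\Delta_N|^\beta$.

Take $\mu=\sum_l c_l\delta_{t_l}$ with $t_1<\dots<t_N$, and put
\[
c=c_1\cdots c_N,\qquad D=\diag(c_1,\dots,c_N),\qquad V=[t_l^{\,j}]_{l=1,\dots,N;\ j=0,\dots,N-1}.
\]
Then $\det D=c$, and $\det V=\Delta_N(t)>0$ is the Vandermonde determinant.

For $\beta=1$, let $B=DV$ if $N$ is even and $B=\diag(DV,1)$ if $N$ is odd. The integrals (\ref{Psi1}) are now finite sums, and they say that
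\begin{equation}\label{fac1}
\widehat\Psi^{(1)}=B^{\mathsf T}SB,\qquad\text{so}\qquad \Pf\widehat\Psi^{(1)}=c\,\Delta_N(t).
\end{equation}

For $\beta=2$ we have in the same way
\begin{equation}
\Psi^{(2)}=V^{\mathsf T}DV,\qquad\text{so}\qquad \det\Psi^{(2)}=c\,\Delta_N(t)^2.
\end{equation}

For $\beta=4$, let rows $2l-1$ and $2l$ of the $2N\times2N$ matrix $W$ be $(t_l^{\,j})_j$ and $(jt_l^{\,j-1})_j$. The second row is the limit of a difference quotient of the first, whence
\[
\det W=\lim_{h\to0}h^{-N}\Delta_{2N}(t_1,t_1+h,\dots,t_N,t_N+h)=\Delta_N(t)^4.
\]
Let $J$ be block diagonal with blocks $\left[\begin{smallmatrix}0&c_l\\-c_l&0\end{smallmatrix}\right]$. Its Pfaffian is the single term $c$, and
\begin{equation}
\Psi^{(4)}=W^{\mathsf T}JW,\qquad\text{so}\qquad \Pf\Psi^{(4)}=c\,\Delta_N(t)^4.
\end{equation}
Thus (\ref{test}) holds in all three cases.
\end{proof}

\section{Examples of Exact Distributions}

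The Laplace transform determines the distribution uniquely. To check signs and constants we invert one example from each class, using the fact that $e^{-ms}s^{-k-1}$ is the transform of $(g-m)^k\Theta(g-m)/k!$, where $\Theta$ is the step function. We write $M=\max(N_1,N_2)$. The results agree with those listed in \cite{KP}, and are not used in the proofs.

\begin{itemize}
\item OE, $M=3$, $N=2$. Equation (\ref{F1}) gives $\widetilde F^{(1)}(s)=3(1-2se^{-s}-e^{-2s})/s^3$, so
\[
F^{(1)}(g)=\tfrac32\,[g^2-4(g-1)\Theta(g-1)],\qquad 0\le g\le2.
\]
\item UE, $M=N=2$. Equation (\ref{F2}) gives $\widetilde F^{(2)}(s)=12[(1-e^{-s})^2-s^2e^{-s}]/s^4$, so
\[
F^{(2)}(g)=2\,[\min(g,2-g)]^3,\qquad 0\le g\le2.
\]
\item SE, $M=N=2$. Equation (\ref{F4}) gives $\widetilde F^{(4)}(s)=240(m_0m_4-4m_1m_3+3m_2^2)$, where $m_k=\int x^{k+1}e^{-sx}dx$. The part free of exponentials is $8640/s^8$, so
\[
F^{(4)}(g)=\tfrac{12}{7}\,g^7,\qquad 0\le g\le1.
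\]
\end{itemize}

\section{Laplace Transform for the Crossover Ensembles}

\subsection{The General Formula}

In both crossovers the JPD at crossover parameter $\tau$ has the form \cite{SKP}
\begin{equation}\label{JPDt}
P(T;\tau)=C_N(\tau)\,\Delta_N(T)\,\Pf\mathcal F(T)\prod_{j=1}^NT_j^\gamma .
\end{equation}
Here $\mathcal F(T)$ is the antisymmetric matrix $[G(T_l,T_m;\tau)]_{l,m=1,\dots,N}$, bordered as in (\ref{border}) by the column $H(T_l;\tau)$ when $N$ is odd. With $d\mu(x)=x^\gamma e^{-sx}dx$ and $j,k=0,\dots,N-1$ we define
\begin{equation}\label{Psit}
\Psi_{j,k}=\iint G(x,y;\tau)\,x^jy^k\,d\mu(x)\,d\mu(y),\qquad
\Phi_j=\int H(x;\tau)\,x^j\,d\mu(x).
\end{equation}

\begin{theorem}[Kumar and Pandey]\label{thm2}
Suppose that $G$ is antisymmetric, that $(xy)^\gamma G(x,y;\tau)$ is integrable and, if $N$ is odd, that $x^\gamma H(x;\tau)$ is integrable. Then for all complex $s$ the conductance distribution under (\ref{JPDt}) has the Laplace transform
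\begin{equation}\label{Ft}
\widetilde F(s;\tau)=N!\,C_N(\tau)\Pf\widehat\Psi .
\end{equation}
\end{theorem}

\begin{proof}
As before $R(\mu)=\Pf\widehat\Psi$ has the form (\ref{form}), and it converges absolutely because the entries do. The function $p=\Delta_N\Pf\mathcal F$ is symmetric, since both factors are antisymmetric. For point masses, (\ref{fac1}) becomes $\widehat\Psi=B^{\mathsf T}\mathcal F(t)B$ with the same $B$. Hence $\Pf\widehat\Psi=c\,p(t)$, and the lemma applies.
\end{proof}

To compare with \cite{KP}, put $2b+1=|N_1-N_2|$, $\varepsilon_n=n(n+2b+2)$ and $\mathcal E_0=\sum_{n=0}^{N-1}\varepsilon_n$. That paper writes the JPD with the constant $e^{\mathcal E_0\tau}C_N$ and the product $\prod_{j<k}(T_j-T_k)$, so
\begin{equation}
C_N(\tau)=(-1)^{\lfloor N/2\rfloor}e^{\mathcal E_0\tau}C_N .
\end{equation}
Thus (\ref{Ft}) contains its three crossover formulas, with the sign $(-1)^{\lfloor N/2\rfloor}$ restored.

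We now verify the hypotheses for the two crossovers. Their kernels are built from Jacobi polynomials through
\[
q_n(x)=e^{-\varepsilon_n\tau}P_n^{(0,2b+1)}(2x-1).
\]
On $[-1,1]$ one has $|P_n^{(0,2b+1)}|\le\binom{n+2b+1}{n}$ (theorem 7.32.1 of \cite{Sz}), and $\varepsilon_n\ge n^2$. For $\tau>0$ all the series below therefore converge absolutely and uniformly.

\subsection{OE-UE Crossover}

Here $\gamma=b$ and
\begin{align}
G(x,y;\tau)&=4(xy)^{b+1}\sum_{0\le m<n}(-1)^{m+n}\,[q_m(x)q_n(y)-q_n(x)q_m(y)],\\
H(x;\tau)&=2x^{b+1}\sum_{n\ge0}(-1)^nq_n(x).
\end{align}
Since $2b+1\ge0$, the functions $(xy)^\gamma G$ and $x^\gamma H$ are bounded for $\tau>0$. At $\tau=0$ the kernels are $G=\sgn(x-y)$ and $H=1$, and the hypotheses hold because $b>-1$. Hence (\ref{Ft}) is valid for every $N$ and every $\tau\ge0$.

\subsection{SE-UE Crossover}

Here $N$ is even, $\gamma=b+1$ and
\begin{equation}
G(x,y;\tau)=\tfrac12(xy)^b\sum_{0\le n<m}(m+b+1)(n+b+1)\,[q_m(x)q_n(y)-q_n(x)q_m(y)].
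\end{equation}
Again $(xy)^\gamma G$ is bounded, so (\ref{Ft}) is valid for every $\tau>0$. At $\tau=0$ the eigenvalues coincide in Kramers pairs and have no density in $N$ variables. This endpoint is the SE, and its transform is (\ref{F4}) with $N_1/2$, $N_2/2$ and $2s$ in place of $N_1$, $N_2$ and $s$.

\section{Conclusion}

We have derived the Laplace transform of the conductance distribution for the three invariant ensembles and the two crossovers by a single argument. In each case the determinant or Pfaffian, evaluated on $N$ point masses, is the interaction factor of the JPD times the product of the masses. Homogeneity then gives its value for the actual weight.

The factor $e^{-sx}$ entered only through its boundedness. Replacing it by $e^{-sx-s'x(1-x)}$ gives the joint Laplace transform of conductance and shot-noise power with no change in the proof. The case $s=0$ is the shot-noise formula noted in \cite{KP}.

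\appendix
\section{Proofs of \texorpdfstring{(\ref{product}) and (\ref{sign})}{the two Pfaffian identities}}

For an antisymmetric matrix $A$ of order $2n$,
\[
\Pf A=\sum\sgn(i_1,i_2,\dots,i_{2n})\,A_{i_1,i_2}\cdots A_{i_{2n-1},i_{2n}},
\]
with one term for each partition of $\{1,\dots,2n\}$ into pairs. A term does not depend on the order in which its pairs, or the members of a pair, are written. Interchanging two indices in both the rows and the columns of $A$ therefore permutes the terms and reverses their signs.

Let $v_1,\dots,v_{2n}$ be the columns of $B$. Then $\Pf(B^{\mathsf T}AB)=\Pf[v_j^{\mathsf T}Av_k]$ is linear in each column, because each index occurs once in each term, and it changes sign when two columns are interchanged. It is therefore $\det B$ times its value at $B=I$. This proves (\ref{product}).

Write $S_{2n}$ for the matrix $S$ of order $2n$. Deleting its rows and columns $1$ and $k$ leaves $S_{2n-2}$, so the terms that pair $1$ with $k$ add up to $(-1)^k\Pf S_{2n-2}$. Summing over $k=2,\dots,2n$ gives $\Pf S_{2n}=\Pf S_{2n-2}=\dots=\Pf S_2=1$. This proves (\ref{sign}).

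\end{document}
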